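\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\sets}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ex}{\mathrm{ex}}

\title{Near-Optimal Classification Trees under Many Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal classification tree of depth $d$ on $F$ binary features can be found by a recursion with $O((2F)^d)$ subproblems. Requirements such as group fairness or worst-group accuracy couple the datapoints and break this recursion. The known exact methods then have worst-case bounds that are exponential in the number $m$ of constraints or doubly exponential in $d$. In this paper, we show that an additive tolerance restores decomposability. Consider $m$ linear statistics of the predictions, each with coefficients of root-mean-square norm at most one. We give a randomized algorithm that, in time $(2F)^d(2m)^{O(1/\varepsilon^2)}$ up to a fixed polynomial factor, outputs a list of trees of depth at most $d$ such that \emph{every} such tree agrees with a listed one to within $\varepsilon$ on all $m$ statistics. With exponent $O(1/(\varepsilon\delta)^2)$, it finds a single tree that violates $m$ given bounds on the statistics by at most $\varepsilon$ and whose regularized misclassification cost is at most $1+\delta$ times that of the best feasible tree. These results cover the standard parity constraints on arbitrarily overlapping groups that each contain a constant fraction of the data. We also prove a matching lower bound under the randomized Gap Exponential Time Hypothesis. For all depths and all sufficiently small $\varepsilon$, the best exponent of $F$ for approximating worst-group accuracy to within $\varepsilon$, over at most $F^2$ groups that each contain at least half of the data, is $\Theta(\min\{2^d,\,d+\varepsilon^{-2}\})$.
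\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Motivation \& Related Work}

Shallow classification trees are chosen when people must be able to read and audit a model. In the same applications, overall accuracy is seldom the only requirement. The tree may have to select applicants at similar rates across protected groups, or be accurate on each of many subpopulations. When groups are formed by intersecting attributes, the number of requirements quickly becomes large. We study the cost of learning one tree of bounded depth that meets all of them.

\paragraph{Mixed-Integer Optimization.} The ability to state such requirements is a principal argument for learning trees by mixed-integer optimization (MIO), see \citet{bd17}, \citet{aav19}, and \citet{jo22}. Our starting point is the work of \citet{agv21}. They give a flow-based formulation, decompose it by datapoint using Benders' method, and show how to model worst-case accuracy, recall, precision, and several notions of fairness. In their Section~4.4 they observe that the decomposition is lost once constraints couple the datapoints, and they fall back on solving the whole model at once. For intersectional groups, \citet{nem26} generate the fairness constraints lazily within an MIO solver. For trees, the running time guarantee available to such methods is that of enumerating the $F^{\Theta(2^d)}$ candidates.

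\paragraph{Dynamic Programming.} Without coupling constraints, the two subtrees below a split can be optimized separately. This gives a recursion with $O((2F)^d)$ subproblems \citep{nf07,murtree} and an exact linear formulation of comparable size \citep{tf26}. Coupling constraints can be accommodated by storing a Pareto front at each subproblem, see \citet{ds21} and \citet{vdl22,vdl23}. The fronts can grow exponentially with the number $m$ of constraints. Rounding them to a grid, as in \citet{py00}, leaves a bound that is still exponential in $m$.

\paragraph{Randomized Classifiers.} Lagrangian methods handle many fairness constraints through repeated calls to an unconstrained learner \citep{aga18,kea18}. They output a probability distribution over classifiers. Such a distribution can be made deterministic by hashing \citep{cgn19}, but the result is in general not a tree of the prescribed depth.

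\paragraph{Approximation under Many Constraints.} The closest general result that we know of is due to \citet{blr25}. They add polynomially many packing constraints to a broad class of dynamic programs, and satisfy them up to a multiplicative factor that grows with the instance. Their model is more general than ours, but such a factor gives no control over a difference of two rates. When \emph{every} labeling of the datapoints is allowed, maximizing worst-group accuracy is akin to the closest string problem, which has approximation schemes \citep{lmw02}, including one with exponent $O(1/\varepsilon^2)$ \citep{ms09}. Those schemes rely on setting the coordinates of the string one by one, which a shallow tree cannot do.

\subsection{Discussion}

It has thus been unclear whether many coupling constraints really move the problem from complexity $F^{O(d)}$ to complexity $F^{\Theta(2^d)}$. A stronger formulation of the set of trees does not settle the matter, because even its convex hull can be far too optimistic.

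\begin{example}
Take two datapoints with equal features and different labels, each forming its own group. Every tree has worst-group accuracy $0$. The average of the two constant trees has worst-group accuracy $1/2$.
\end{example}

There is nevertheless a reason for hope. The vectors of $m$ bounded linear statistics of all possible labelings can be covered, to within $\varepsilon$ in each coordinate, by $(2m)^{O(1/\varepsilon^2)}$ points. This is a form of weak regularity \citep{fk99,ttv09}. The difficulty is to determine which of these points are close to a tree. One can round to such a cover at every subproblem of the recursion. The errors of the $d$ levels then add up, so each level needs precision $\varepsilon/d$, and the exponent becomes $d^2/\varepsilon^2$. We remove the dependence on $d$ from this exponent altogether, and show that what remains is necessary.

\subsection{Proposed Approach \& Contributions}

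We establish the following results for binary features and linear statistics of norm at most one.
\begin{enumerate}[label=\emph{(\alph*)}]\setlength\itemsep{0em}
\item We give a randomized algorithm that finds one tree of depth at most $d$ that violates each of $m$ constraints by at most $\varepsilon$ and costs at most $1+\delta$ times the constrained optimum. Up to a fixed polynomial, its overhead over the unconstrained recursion is $(2m)^{O(1/(\varepsilon\delta)^2)}$ (Theorem~\ref{thm:constrained}). To our knowledge, no earlier method achieves this guarantee with an overhead polynomial in $m$.
\item With overhead $(2m)^{O(1/\varepsilon^2)}$, we compute a list of trees that represents, to within $\varepsilon$, every achievable trade-off among the $m$ statistics (Theorem~\ref{thm:list}). Any Lipschitz objective of the statistics, convex or not, can then be approximately optimized by scanning the list.
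\item Under the randomized Gap Exponential Time Hypothesis, we determine the complexity of approximating worst-group accuracy, over polynomially many large groups and for sufficiently small $\varepsilon$, up to a constant factor in the exponent (Theorem~\ref{thm:hard}). Exact optimization needs time $F^{\Omega(2^d)}$, and both terms in our exponent $d+O(\varepsilon^{-2})$ are necessary.
\end{enumerate}

The method replaces each subtree by a real vector that forecasts its predictions. It optimizes the subtrees one at a time against these forecasts, and corrects the forecasts with randomly drawn constraints. Each unsuccessful round moves the forecasts toward an optimal tree, as measured by a Gaussian potential. Subtrees that receive less data can be solved to a higher precision at a lower cost, so both the errors and the exponents form geometric series.

Several ingredients are classical: exponential pessimistic estimators \citep{rag88}, the energy argument behind weak regularity, random walks with restarts \citep{sch99}, and heavy paths \citep{st83}. What is new is a guarantee for subproblems that is preserved by the recursion, and a procedure that meets it without repeating the work on a subtree for each choice made elsewhere in the tree. Our results concern worst-case complexity. We have not optimized the constants and we report no experiments.

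Section~\ref{sec:problem} states the problem and the main results, and Section~\ref{sec:decomp} develops the decomposition. Section~\ref{sec:gen} treats fairness and other variants, and Section~\ref{sec:hard} presents the lower bound. Propositions are proved where they are stated. The theorems are proved in the electronic companion.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning Classification Trees under Coupling Constraints}
\label{sec:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The data consist of $n$ points indexed by $\sets I$. Point $i$ has features $\bm x^i\in\{0,1\}^F$ and a label $y^i$ in a set $\sets K$ of $K$ classes. All logarithms are natural.

\subsection{Decision Trees and Associated Search Tree}

We describe the unconstrained recursion abstractly, so that the variants in Section~\ref{sec:gen} need no separate analysis.

\begin{definition}[Search Tree]\label{def:search}
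A \emph{search tree} is a finite set of \emph{states}, one of which is the root. Each state $v$ has a set $\sets S_v\subseteq\sets I$, equal to $\sets I$ at the root, and a nonempty list of \emph{actions}. An action is either a \emph{prediction} of a class, or a \emph{branching} with a left and a right child state whose sets partition $\sets S_v$. Every state is reached from the root along a unique sequence of at most $d$ branchings. Each action has a nonnegative integer cost. The \emph{size} $M$ is the total number of actions.
\end{definition}

A \emph{tree at $v$} consists of an action at $v$ and, if this action is a branching, a tree at each child. The cost $c(T)$ of a tree $T$ is the sum of the costs of its actions. A \emph{tree} without further qualification is a tree at the root.

In the \emph{standard} search tree, a state is a sequence of at most $d$ pairs (feature, outcome), and $\sets S_v$ contains the datapoints consistent with it. Its trees are all classification trees of depth at most $d$, and
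\[
M=O\big(K(2F)^d\big).
\]
If each prediction is charged for the points that it misclassifies and each branching is charged a fixed penalty, then $c(T)$ is the usual regularized objective, scaled to be integral.

\subsection{Problem Formulation}

For a state $v$ and vectors $\bm a,\bm g\in\R^{\sets I\times\sets K}$, let
\[
\mu_v:=\frac{|\sets S_v|}{n},\qquad
\ip{\bm a}{\bm g}_v:=\frac1n\sum_{i\in\sets S_v}\sum_{k\in\sets K}a_{ik}g_{ik},\qquad
\|\bm a\|_v^2:=\ip{\bm a}{\bm a}_v .
\]
We call $\mu_v$ the \emph{mass} of $v$, and we omit the subscript at the root. The \emph{prediction vector} $\bm h^T$ of a tree $T$ at $v$ has $h^T_{ik}=1$ if $i\in\sets S_v$ and $T$ assigns class $k$ to $i$, and $h^T_{ik}=0$ otherwise. Note that $\|\bm h^T\|_v^2=\mu_v$.

\begin{definition}[Linear Statistic]
A \emph{linear statistic} is a function $\phi(T)=\ip{\bm\alpha}{\bm h^T}$ with $\bm\alpha$ rational. Its \emph{norm} is $\|\bm\alpha\|$.
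\end{definition}

For example, accuracy is a linear statistic of norm one. Given linear statistics $\phi_1,\dots,\phi_m$ and rational bounds $U_1,\dots,U_m$, we consider the problem
\begin{equation}\label{eq:problem}
\text{minimize}\;\; c(T)\qquad\text{subject to}\;\;\phi_j(T)\le U_j\quad\forall j\in\{1,\dots,m\}.
\end{equation}
Throughout, $\poly$ denotes a polynomial of absolute constant degree in $n$, $K$, $m$, $d$, $\log M$, and the encoding length of the numerical data.

\begin{theorem}\label{thm:constrained}
Suppose that $\phi_1,\dots,\phi_m$ have norm at most one and that problem~\eqref{eq:problem} is feasible, with optimal value $c^*$. Given $\varepsilon,\delta\in(0,1]$, a randomized algorithm with running time $M\,(2m)^{O(1/(\varepsilon\delta)^2)}\,\poly$ returns, with probability at least $3/4$, a tree $T$ such that
\[
c(T)\le(1+\delta)c^*\qquad\text{and}\qquad\phi_j(T)\le U_j+\varepsilon\quad\forall j .
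\]
\end{theorem}

A decision-maker may prefer to see which trade-offs are available before fixing the bounds. The next result provides all of them.

\begin{theorem}\label{thm:list}
Suppose that $\phi_1,\dots,\phi_m$ have norm at most one. Given $\varepsilon\in(0,1]$, a randomized algorithm with running time $M\,(2m)^{O(1/\varepsilon^2)}\,\poly$ returns a list of at most $(2m+1)^{9/\varepsilon^2}$ trees. With probability at least $3/4$, for every tree $T^*$ the list contains a tree $T$ with
\[
|\phi_j(T)-\phi_j(T^*)|\le\varepsilon\quad\forall j .
\]
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decomposition via Randomly Corrected Forecasts}
\label{sec:decomp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Subproblems and Smoothed Optimality}

We aggregate the constraints into a soft maximum. All subproblems that we generate have the following form.

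\begin{definition}[Query]\label{def:query}
A \emph{query} at a state $v$ consists of vectors $\bm a_j\in\R^{\sets I\times\sets K}$ and offsets $\omega_j\in\R$ for $j=1,\dots,m$, and a multiplier $\gamma\ge0$, all rational. For $s\ge0$, define
\[
\Phi_s(\bm g):=\log\sum_{j}\exp\big(\omega_j+\ip{\bm a_j}{\bm g}_v+s\|\bm a_j\|_v^2\big),
\qquad V_s(T):=\Phi_s(\bm h^T)+\gamma\,c(T).
\]
A tree $T$ at $v$ is \emph{$s$-good} if $V_0(T)\le V_s(T^*)+\mu_v$ for every tree $T^*$ at $v$.
\end{definition}

The function $\Phi_s$ is nondecreasing in $s$. Its quadratic term is what one obtains by averaging $\exp\Phi_0$ over a Gaussian perturbation of the argument. A good tree therefore competes with every tree whose predictions have been slightly blurred. Theorems~\ref{thm:constrained} and~\ref{thm:list} follow from the next result, which puts no restriction on the vectors $\bm a_j$.

\begin{theorem}\label{thm:core}
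Given an integer $N\ge2$ and a query at the root, a randomized algorithm with running time $M\,2^{O(N)}\,\poly$ returns a $(101/N)$-good tree with probability at least $3/4$.
\end{theorem}

The algorithm has levels $\ell=0,\dots,L$, where $L$ is the least integer with $(3/2)^L\ge N$. Level $\ell$ handles states of mass at most $2^{-\ell}$ and aims for an $s_\ell$-good tree, where
\begin{equation}\label{eq:params}
\tau_\ell:=\frac{(2/3)^\ell}{N},\qquad s_L:=2^{1-L},\qquad s_\ell:=\frac43\,s_{\ell+1}+11\tau_\ell\quad(\ell<L).
\end{equation}
Unrolling the recurrence gives
\begin{equation}\label{eq:s0}
s_0=2\Big(\frac23\Big)^L+\frac{11}{N}\sum_{\ell<L}\Big(\frac89\Big)^\ell\le\frac{101}{N}.
\end{equation}
Below, $\E_\pi$ denotes expectation over an index $j$ drawn from a distribution $\pi$.

At the last level, a single unconstrained optimization suffices.

\begin{proposition}\label{prop:base}
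Consider a query at a state $v$ with $\mu:=\mu_v\le2^{-L}$. Let $\pi_j\propto\exp(\omega_j+\mu\|\bm a_j\|_v^2)$, and let $\tilde{\bm a}$ agree with $\E_\pi\bm a_j$ to within $1/2$ in each entry. Then any tree $T$ at $v$ that minimizes $\ip{\tilde{\bm a}}{\bm h^T}_v+\gamma c(T)$ is $s_L$-good.
\end{proposition}

\begin{proof}
For every real $x$ we have $e^{x-x^2}\le1+x+x^2$. Indeed, $e^x\le1+x+x^2$ for $x\le1$, and $e^{x-x^2}<1$ for $x>1$. Let $\bar{\bm a}:=\E_\pi\bm a_j$ and $X_j:=\ip{\bm a_j}{\bm h^T}_v$. By the Cauchy--Schwarz inequality, $X_j^2\le\mu\|\bm a_j\|_v^2$. Hence
\[
\Phi_0(\bm h^T)-\Phi_\mu(\bm 0)=\log\E_\pi e^{X_j-\mu\|\bm a_j\|_v^2}
\le\E_\pi[X_j+X_j^2]\le\ip{\bar{\bm a}}{\bm h^T}_v+\mu\,\E_\pi\|\bm a_j\|_v^2 .
\]
For any tree $T^*$ at $v$, Jensen's inequality gives
\[
\Phi_{2\mu}(\bm h^{T^*})-\Phi_\mu(\bm 0)\ge\ip{\bar{\bm a}}{\bm h^{T^*}}_v+\mu\,\E_\pi\|\bm a_j\|_v^2 .
\]
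Replacing $\bar{\bm a}$ by $\tilde{\bm a}$ changes each of the two inner products by at most $\mu/2$. By the choice of $T$, it follows that $V_0(T)\le V_{2\mu}(T^*)+\mu$. Finally, $2\mu\le s_L$.
\end{proof}

The objective in Proposition~\ref{prop:base} is a sum over the actions of $T$, so one bottom-up pass over the states below $v$ minimizes it.

\subsection{Spines, Pieces, and the Recursive Procedure}

Fix $\ell<L$ and a state $v$ with $2^{-\ell-1}<\mu_v\le2^{-\ell}$. Among $v$ and its descendants, call a state \emph{heavy} if its mass exceeds $2^{-\ell-1}$, and \emph{light} otherwise. A branching has at most one heavy child. Thus the heavy states used by a tree at $v$ form a path that starts at $v$.

\begin{definition}[Spines and Pieces]
The \emph{spine} of a tree at $v$ is its path of heavy states together with the actions taken there. A \emph{piece} is either a light child of a branching at a heavy state, or a prediction action at a heavy state. The pieces of a spine are those that arise from its actions. They are ordered from the top of the spine down, with left before right.
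\end{definition}

Each piece $P$ has a set of datapoints $\sets S_P$, which for a prediction is the set of its state. We define $\mu_P$, $\ip{\cdot}{\cdot}_P$, and $\|\cdot\|_P$ accordingly. A spine has at most $d+1$ pieces, and their sets partition $\sets S_v$. A tree at $v$ amounts to a spine and a tree on each of its pieces, where the only tree on a prediction piece is the prediction itself.

The pieces that precede $P$ are \emph{the same in every spine that contains $P$}. They are the light siblings of the heavy states after $v$ on the unique path to $P$, followed by the sibling of $P$ if $P$ is a right child with a light sibling. We write $P'\prec P$ for these pieces. Our subproblem for $P$ will involve no other piece, so we can solve it once for all spines.

The procedure maintains a forecast $\bm g_P$ on $\sets S_P$ for each piece $P$, and a forecast $\bm z$ on $\sets S_v$ that is shared by all spines. Set
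\begin{equation}\label{eq:local}
\tau:=\tau_\ell,\qquad p:=\tfrac43,\qquad \bm b_j:=p\,\bm a_j,\qquad r:=s_{\ell+1}+\tau,\qquad t:=pr+8\tau .
\end{equation}
Each round computes a tree $T_P$ on every piece $P$. Define
\begin{align}
\omega^0_j&:=\omega_j+\ip{\bm a_j}{\bm z}_v+t\|\bm a_j\|_v^2, & \pi_j&\propto\exp(\omega^0_j),\label{eq:pi}\\
D_j(P)&:=\ip{\bm b_j}{\bm h^{T_P}-\bm g_P}_P-r\|\bm b_j\|_P^2,\nonumber\\
\omega^P_j&:=\omega^0_j+\sum_{P'\prec P}D_j(P'), & \pi^P_j&\propto\exp(\omega^P_j).\label{eq:piP}
\end{align}
The query $Q_P$ for piece $P$ has vectors $\bm b_j$, multiplier $p\gamma$, and offsets
\begin{equation}\label{eq:offsets}
\omega^P_j-\ip{\bm b_j}{\bm g_P}_P-r\|\bm b_j\|_P^2 .
\end{equation}
Algorithm~\ref{alg:solve} runs $H_\ell$ independent trials of $R$ rounds each, where
\[
R:=18N^2,\qquad \beta:=\frac{e^{-N}}{4R(d+1)},\qquad H_\ell:=\Big\lceil 4e^{N(3/4)^\ell}\log(1/\beta)\Big\rceil .
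\]

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(v,\ell,Q)$}\label{alg:solve}
\textbf{Input:} a level $\ell\le L$, a state $v$ with $\mu_v\le2^{-\ell}$, and a query $Q$ at $v$.\\
\textbf{Output:} a tree at $v$.
\begin{algorithmic}[1]
\State \textbf{if} $\ell=L$ \textbf{then return} the tree of Proposition~\ref{prop:base}
\State \textbf{if} $\mu_v\le2^{-\ell-1}$ \textbf{then return} $\textsc{Solve}(v,\ell+1,Q)$\label{line:light}
\For{each of $H_\ell$ trials}
  \State $\bm z\gets\bm 0$, and $\bm g_P\gets\bm 0$ for every piece $P$
  \For{each of $R$ rounds}
    \For{each piece $P$, after all $P'\prec P$}
      \State $T_P\gets P$ if $P$ is a prediction, and $T_P\gets\textsc{Solve}(P,\ell+1,Q_P)$ otherwise
    \EndFor
    \State for each spine, record the tree that it forms with the trees $T_P$ on its pieces
    \State with probability $1/3$ let $\bm\xi\gets4\bm a_j$ for $j\sim\pi$, and otherwise let $\bm\xi\gets\bm 0$\label{line:draw1}
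    \State $\bm\zeta\gets\bm b_j$ for $j\sim\pi$ \Comment{All draws are independent}
    \State for each piece $P$, let $\bm u_P\gets\bm b_j$ for $j\sim\pi^P$\label{line:draw3}
    \State $\bm z\gets\bm z+\tau(\bm\xi-\bm\zeta)$ on $\sets S_v$, and $\bm g_P\gets\bm g_P+\tau(\bm u_P-\bm\xi)$ on $\sets S_P$ for each $P$
  \EndFor
\EndFor
\State \textbf{return} a recorded tree of least value $V_0$, with values computed to within $\mu_v/16$\label{line:return}
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the Procedure}

Let $T^*$ minimize $V_{s_\ell}$ over the trees at $v$. Write $\bm h^*:=\bm h^{T^*}$, let $P_1,\dots,P_q$ be the pieces of the spine of $T^*$, and let $T^*_{P_i}$ be the part of $T^*$ on $P_i$. The algorithm does not know this spine, but it processes it along with all the others. Let $\bm g$ and $\bm u$ be the vectors on $\sets S_v$ that equal $\bm g_{P_i}$ and $\bm u_{P_i}$ on each $\sets S_{P_i}$. We measure the quality of the forecasts by
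\[
\Psi:=\exp\Big(-\frac{\|\bm h^*-\bm g\|_v^2+\|\bm h^*-\bm z\|_v^2}{2\tau}\Big)\in(0,1].
\]
The next proposition is the heart of the analysis. It shows that the worse the tree recorded in a round, the more the forecasts improve.

\begin{proposition}\label{prop:progress}
Condition on the history of a trial up to the draws in lines~\ref{line:draw1}--\ref{line:draw3} of some round. Suppose that all recursive calls of this round on $P_1,\dots,P_q$ returned $s_{\ell+1}$-good trees. Let $T$ be the tree recorded for the spine of $T^*$, and let $\Psi$ and $\Psi'$ be the potentials before and after the update. Then
\[
\log\E[\Psi'/\Psi]\;\ge\;\tfrac43\big(V_0(T)-V_{s_\ell}(T^*)\big)-\mu_v .
\]
\end{proposition}

\begin{proof}
Write $\bm h:=\bm h^T$. Expanding the squares,
\begin{align*}
\log\frac{\Psi'}{\Psi}
&=\ip{\bm h^*-\bm g}{\bm u-\bm\xi}_v+\ip{\bm h^*-\bm z}{\bm\xi-\bm\zeta}_v-\frac\tau2\|\bm u-\bm\xi\|_v^2-\frac\tau2\|\bm\xi-\bm\zeta\|_v^2\\
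&\ge\underbrace{\ip{\bm u}{\bm h^*-\bm g}_v-\tau\|\bm u\|_v^2}_{W_1}
+\underbrace{\ip{\bm\xi}{\bm g-\bm z}_v-2\tau\|\bm\xi\|_v^2}_{W_2}
+\underbrace{\ip{\bm\zeta}{\bm z-\bm h^*}_v-\tau\|\bm\zeta\|_v^2}_{W_3}.
\end{align*}
The variables $W_1,W_2,W_3$ are independent, so we may bound their exponential moments separately.

\emph{The term $W_1$.} Let $P$ be one of $P_1,\dots,P_q$. By~\eqref{eq:offsets} and $r-s_{\ell+1}=\tau$, the goodness of $T_P$ for the query $Q_P$ implies
\begin{equation}\label{eq:piece}
\log\E_{\pi^P}e^{D_j(P)}+p\gamma\,c(T_P)
\le\log\E_{\pi^P}\exp\big(\ip{\bm b_j}{\bm h^*-\bm g}_P-\tau\|\bm b_j\|_P^2\big)+p\gamma\,c(T^*_P)+\mu_P .
\end{equation}
Here we subtracted $\log\sum_j\exp(\omega_j^P)$ from both sides. Inequality~\eqref{eq:piece} also holds if $P$ is a prediction, because then $T_P=T^*_P$ and $r\ge\tau$.

We sum~\eqref{eq:piece} over $P_1,\dots,P_q$. Since the vectors $\bm u_P$ are independent, the logarithms on the right add up to $\log\E e^{W_1}$. By~\eqref{eq:piP},
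\[
\E_{\pi^{P_i}}e^{D_j(P_i)}=\frac{\sum_j\exp\big(\omega^0_j+\sum_{i'\le i}D_j(P_{i'})\big)}{\sum_j\exp\big(\omega^0_j+\sum_{i'<i}D_j(P_{i'})\big)},
\]
so the logarithms on the left telescope to $\log\E_\pi e^{pX_j}$, where
\[
X_j:=\frac1p\sum_{i=1}^qD_j(P_i)=\ip{\bm a_j}{\bm h-\bm g}_v-pr\|\bm a_j\|_v^2 .
\]
The trees $T$ and $T^*$ share their spine, and the masses of its pieces add up to $\mu_v$. Therefore
\begin{equation}\label{eq:W1}
\log\E e^{W_1}\ge\log\E_\pi e^{pX_j}+p\gamma\big(c(T)-c(T^*)\big)-\mu_v .
\end{equation}

\emph{The term $W_2$.} Let $Y_j:=\ip{\bm a_j}{\bm g-\bm z}_v-8\tau\|\bm a_j\|_v^2$. By the concavity of the logarithm,
\begin{equation}\label{eq:W2}
\log\E e^{W_2}=\log\Big(\frac23+\frac13\,\E_\pi e^{4Y_j}\Big)\ge\frac13\log\E_\pi e^{4Y_j}.
\end{equation}

\emph{The term $W_3$.} Let $Z_j:=\ip{\bm a_j}{\bm h^*-\bm z}_v+p\tau\|\bm a_j\|_v^2$. Two applications of Jensen's inequality, followed by~\eqref{eq:pi}, give
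\begin{equation}\label{eq:W3}
\log\E e^{W_3}=\log\E_\pi e^{-pZ_j}\ge-p\,\E_\pi Z_j\ge-p\log\E_\pi e^{Z_j}
=p\big(\Phi_t(\bm z)-\Phi_{t+p\tau}(\bm h^*)\big).
\end{equation}

\emph{Combining the terms.} By~\eqref{eq:local}, $X_j+Y_j=\ip{\bm a_j}{\bm h-\bm z}_v-t\|\bm a_j\|_v^2$. H\"older's inequality with the conjugate exponents $p=4/3$ and $4$ yields
\begin{equation}\label{eq:holder}
\log\E_\pi e^{pX_j}+\frac13\log\E_\pi e^{4Y_j}\ge p\log\E_\pi e^{X_j+Y_j}=p\big(\Phi_0(\bm h)-\Phi_t(\bm z)\big).
\end{equation}
When we add~\eqref{eq:W1}--\eqref{eq:W3} and apply~\eqref{eq:holder}, the term $\Phi_t(\bm z)$ cancels and we obtain
\[
\log\E[\Psi'/\Psi]\ge p\big(V_0(T)-V_{t+p\tau}(T^*)\big)-\mu_v .
\]
The claim follows because $t+p\tau=\frac43s_{\ell+1}+\frac{32}{3}\tau\le s_\ell$.
\end{proof}

Since the potential never exceeds one, it cannot keep growing. This forces a good tree to appear with appreciable probability.

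\begin{proposition}\label{prop:success}
For every valid input, $\textsc{Solve}(v,\ell,Q)$ returns an $s_\ell$-good tree with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
We use downward induction on $\ell$. Proposition~\ref{prop:base} covers $\ell=L$. If the procedure returns in line~\ref{line:light}, the claim follows from $s_{\ell+1}\le s_\ell$. Assume therefore that $\ell<L$ and $2^{-\ell-1}<\mu:=\mu_v\le2^{-\ell}$. As $(3/2)^\ell<N$, we have $1/\tau<N^2$ and $2^\ell<N^2$. Hence
\begin{equation}\label{eq:rounds}
\frac\mu\tau\le N\Big(\frac34\Big)^\ell\qquad\text{and}\qquad\frac{R\mu}{6}=3N^2\mu\ge\frac\mu\tau+1 .
\end{equation}

Consider one trial. Say that a round \emph{succeeds} if the tree $T$ recorded for the spine of $T^*$ satisfies $V_0(T)\le V_{s_\ell}(T^*)+7\mu/8$. Let $\sets E_i$ be the event that none of the first $i$ rounds succeeds and that all their recursive calls on $P_1,\dots,P_q$ return $s_{\ell+1}$-good trees. Let $\Psi_i$ be the potential after $i$ rounds, and let $\psi_i:=\E[\Psi_i\mathbf 1_{\sets E_i}]$. Initially, $\psi_0=e^{-\mu/\tau}$.

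The event $\sets E_i$ is determined before the draws of round $i$. On this event, the bound of Proposition~\ref{prop:progress} is at least $\frac43\cdot\frac78\mu-\mu=\mu/6$. Using also $\Psi_{i-1}\le1$, we get
\[
\psi_i\ge e^{\mu/6}\,\E[\Psi_{i-1}\mathbf 1_{\sets E_i}]\ge e^{\mu/6}\big(\psi_{i-1}-\Pr(\sets E_{i-1}\setminus\sets E_i)\big).
\]
Multiply by $e^{-i\mu/6}$ and sum over $i=1,\dots,R$. This gives $e^{-R\mu/6}\psi_R\ge\psi_0-(1-\Pr(\sets E_R))$. Since $\psi_R\le1$, the second inequality in~\eqref{eq:rounds} implies
\[
1-\Pr(\sets E_R)\ge e^{-\mu/\tau}-e^{-\mu/\tau-1}\ge\tfrac12e^{-\mu/\tau}.
\]
The trial makes at most $R(d+1)$ recursive calls on $P_1,\dots,P_q$. By induction, the probability that any of them returns a tree that is not $s_{\ell+1}$-good is at most $R(d+1)\beta=e^{-N}/4$. By the first inequality in~\eqref{eq:rounds}, some round of the trial therefore succeeds with probability at least $\frac14e^{-N(3/4)^\ell}$.

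It follows that some round of the $H_\ell$ independent trials succeeds with probability at least $1-\beta$. The inexact comparison in line~\ref{line:return} loses at most $\mu/8$, so in that case the returned tree is $s_\ell$-good.
\end{proof}

The running time is governed by the product of the numbers $H_\ell$. Their exponents add up to $N\sum_\ell(3/4)^\ell\le4N$, whatever the depth and however unevenly the trees split the data. The details are in Electronic Companion~\ref{ec:core}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalizations}
\label{sec:gen}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Learning Fair Decision Trees}

A \emph{rate} on a group $\sets G\subseteq\sets I$ is the fraction of its members that receive a given class, or the fraction that are classified correctly. It is a linear statistic with one coefficient $n/|\sets G|$ for each member, so its norm is $\sqrt{n/|\sets G|}$. If all groups have at least $\rho n$ members, a rate or a difference of two rates has norm at most $2/\sqrt\rho$. Dividing the statistics and the tolerance by $\lceil2/\sqrt\rho\,\rceil$ gives the following.

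\begin{corollary}\label{cor:fair}
Suppose that each $\phi_j$ is, up to sign, a rate or a difference of two rates on groups with at least $\rho n$ members. Then the guarantees of Theorems~\ref{thm:constrained} and~\ref{thm:list} hold, with the exponents in the running times and in the list size multiplied by $O(1/\rho)$.
\end{corollary}

Corollary~\ref{cor:fair} covers bounds on recall and specificity. It also covers statistical parity, conditional statistical parity, predictive equality, and equalized odds as modeled by \citet{agv21}, provided that each conditioning set has at least $\rho n$ members. There can be at most $1/\rho$ disjoint groups of this size, so the gain over earlier methods lies in overlapping groups.

No lower bound on group size is needed when a disparity is weighted by the size of the group, as proposed by \citet{kea18}. For statistical parity, the weighted disparity of $\sets G$ is $\frac1n\sum_{i}(\mathbf 1_{i\in\sets G}-|\sets G|/n)\,h^T_{i1}$, which has norm at most $1/2$.

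\subsection{Worst-Case Accuracy and Nonlinear Objectives}

Let $\Gamma:\R^m\to\R$ be $1$-Lipschitz in the maximum norm. When the algorithm of Theorem~\ref{thm:list} succeeds, the best tree in its list maximizes $\Gamma(\phi_1(T),\dots,\phi_m(T))$ to within $\varepsilon$. The same list serves every such $\Gamma$. Taking $\Gamma$ to be the minimum of its arguments extends the worst-case accuracy objective of \citet{agv21} from classes to overlapping groups.

\begin{corollary}\label{cor:worst}
Given $m$ groups with at least $\rho n$ members each, a tree of depth at most $d$ whose worst-group accuracy is within $\varepsilon$ of optimal can be found, with probability at least $3/4$, in time $(2F)^d(2m)^{O(1/(\rho\varepsilon^2))}\,\poly$.
\end{corollary}

\subsection{Requirements That Hold Exactly}

Any requirement built into the search tree holds with no tolerance. To impose a minimum number of datapoints per leaf, delete the offending prediction actions. Then, from the bottom up, delete each state that has no action left, along with the branching that leads to it and everything below that branching.

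To impose $c'(T)\le C$ for a second nonnegative integer cost $c'$, attach a remaining budget to each state. A prediction is allowed if the budget covers it. A branching pays its own cost and divides the rest between its children, with one action for each division. A state of depth $i$ now carries a nonincreasing sequence of $i$ budgets in $\{0,\dots,C\}$, so $M$ grows by a factor of at most $\binom{C+d}{d}$.

This gives an exact bound on the number of branchings. It also removes the loss in accuracy. Let $c'$ count misclassifications and try $C=0,\dots,n$ in Theorem~\ref{thm:constrained}, with $c=0$ and $\delta=1$. With probability at least $3/4$, one of the runs gives a tree with violations at most $\varepsilon$ that makes no more errors than the best feasible tree. The price is an additional factor of at most $(n+1)^{d+1}$ in the running time.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
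\section{Optimality of the Exponent}
\label{sec:hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our lower bound assumes the randomized Gap Exponential Time Hypothesis of \citet{din16} and \citet{mr17}, which we state in terms of the number of clauses.

\begin{hypothesis}[Gap-ETH]\label{hyp}
There are constants $\kappa,\eta\in(0,1)$ with the following property. No randomized algorithm with running time $O(2^{\kappa q})$ distinguishes, with probability at least $2/3$, satisfiable 3-CNF formulas with $q$ clauses from those in which every assignment violates at least $\eta q$ clauses.
\end{hypothesis}

For fixed $d$ and $\varepsilon$, consider the following problem. The input is a two-class dataset with $F$ binary features and at most $F^2$ groups, each containing at least half of the datapoints. The task is to find a tree of depth at most $d$ whose worst-group accuracy is within $\varepsilon$ of optimal. Let $\ex(d,\varepsilon)$ be the infimum of all $a\ge0$ such that a randomized algorithm solves this problem with probability at least $2/3$ in time $F^a$ times a polynomial in $n$. The polynomial may depend on $d$ and $\varepsilon$.

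\begin{theorem}\label{thm:hard}
Under Hypothesis~\ref{hyp}, for all $d\ge1$ and $0<\varepsilon\le\eta/12$,
\[
\ex(d,\varepsilon)=\Theta\big(\min\{2^d,\;d+\varepsilon^{-2}\}\big),
\]
where the implied constants depend only on $\kappa$ and $\eta$. The upper bound is unconditional.
\end{theorem}

Two consequences follow under the same hypothesis. Letting $\varepsilon$ tend to zero shows that every exact method, whether or not it is based on MIO, needs time $F^{\Omega(2^d)}$. In this sense, the loss of decomposability noted by \citet{agv21} is inherent in the exact problem. Choosing $2^d$ of order $\varepsilon^{-2}$ shows that the exponent $O(1/\varepsilon^2)$ in the running time of Theorem~\ref{thm:list} cannot be replaced by $o(1/\varepsilon^2)$, even if $M$ is replaced by a fixed power of $M$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

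For fixed tolerances, any number of linear coupling constraints of bounded norm can be added to the optimal classification tree problem at a polynomial overhead whose degree does not depend on the depth. Under Gap-ETH, this degree has the best possible dependence on the additive tolerance, and the exact problem is doubly exponential in the depth.

Several questions remain open. Our algorithm is randomized, and we do not know whether its dependence on $\delta$ is necessary. It does not handle a limit on the number of distinct features, which is not a linear statistic of the predictions. It also relies on each state having a unique history. An extension to dynamic programs that merge states, with the same overhead, would remove the extra factor $(n+1)^{d+1}$ in Section~\ref{sec:gen} in favor of a fixed polynomial.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
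\renewcommand{\theHsection}{EC.\arabic{section}}
\begin{center}\Large\bfseries E-Companion\end{center}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:core}}
\label{ec:core}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We call Algorithm~\ref{alg:solve} at the root with $\ell=0$. By Proposition~\ref{prop:success} and~\eqref{eq:s0}, it returns a $(101/N)$-good tree with probability at least $1-\beta$. It remains to bound the running time.

\paragraph{Number of operations.} Let $M_v$ be the number of actions at $v$ and its descendants. We define numbers $C_\ell$ such that a call at state $v$ and level $\ell$ performs at most $C_\ell M_v$ blocks of polynomially many arithmetic operations. We may take $C_L=1$.

Consider one round at a level $\ell<L$. There are $O(M_v)$ pieces. A spine is determined by its last action, so there are at most $M_v$ spines. Trees are stored by pointers to their parts, along with their costs and prediction vectors. Hence the work outside the recursive calls fits in $M_v$ blocks. No light piece is a descendant of another, because the parent state of a piece is heavy and the descendants of a light state are light. Thus $\sum_PM_P\le M_v$, where the sum runs over the light pieces, and each of these pieces is called once in the round.

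We may therefore take $C_\ell=2H_\ell R\,C_{\ell+1}$, which also covers line~\ref{line:light}. Since $H_\ell\le5e^{N(3/4)^\ell}\log(1/\beta)$,
\[
C_0\le e^{4N}\big(180N^2\big)^L\big(\log(1/\beta)\big)^L .
\]
The inequality $x^L\le L!\,e^x$ for $x\ge0$ bounds the last factor by $L!/\beta=72\,L!\,N^2(d+1)e^N$. As $L=O(\log N)$, we obtain
\[
C_0\le(d+1)\,e^{5N+O(\log^2N)}=(d+1)\,2^{O(N)} .
\]

\paragraph{Precision.} The query vectors at any level are the original ones multiplied by $(4/3)^i$ for some $i\le L$. Every forecast is a sum of at most $2R$ restrictions of such vectors, each multiplied by $\pm\tau_\ell$ or $\pm4\tau_\ell$. From one level to the next, an offset changes by $O(d+1)$ inner products among query vectors, forecasts, and prediction vectors, with coefficients given by~\eqref{eq:params} and~\eqref{eq:local}. All queries and forecasts are thus rational, with encoding length polynomial in that of the input and in $N$. They can be maintained exactly.

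Exponentials and logarithms of the data occur in three places. Proposition~\ref{prop:base} needs additive precision $1/2$, and line~\ref{line:return} needs additive precision $\mu_v/16\ge1/(16n)$. The third is the random draws. If there are at most $B$ draws in total, we perform each to within total variation distance $1/(100B)$, in time polynomial in $\log B$ and the encoding length. This adds at most $1/100$ to the failure probability, and $\beta+1/100<1/4$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems~\ref{thm:constrained} and~\ref{thm:list}}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Write $\phi_j(T)=\ip{\bm\alpha_j}{\bm h^T}$, where $\|\bm\alpha_j\|\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:constrained}]
Set
\[
\Lambda:=\lceil1+\log(m+1)\rceil,\qquad\theta:=\Big\lceil\frac{6\Lambda}{\varepsilon\delta}\Big\rceil,\qquad N:=\Big\lceil\frac{101\,\theta^2}{\Lambda}\Big\rceil=O\Big(\frac{\log(2m)}{(\varepsilon\delta)^2}\Big).
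\]
Let $C$ be the least number in $\{1,2,4,\dots\}$ with $C\ge c^*$, and suppose first that $C$ is known. Form a query with $m+1$ terms by setting $\bm a_0:=\bm 0$ and $\omega_0:=0$, and $\bm a_j:=\theta\bm\alpha_j$ and $\omega_j:=-\theta U_j$ for $j\ge1$. Let $\gamma:=4\Lambda/(\delta C)$.

If $T^*$ is optimal in~\eqref{eq:problem}, then
\[
\Phi_{101/N}(\bm h^{T^*})\le\log(m+1)+\frac{101\,\theta^2}{N}\le2\Lambda-1 .
\]
For any tree $T$, let $\Delta(T):=\max\{0,\max_j(\phi_j(T)-U_j)\}$, so that $\Phi_0(\bm h^T)\ge\theta\Delta(T)$. With probability at least $3/4$, the tree $T$ returned by Theorem~\ref{thm:core} therefore satisfies
\[
\theta\,\Delta(T)+\gamma\,c(T)\le2\Lambda+\gamma\,c^* .
\]
Both terms on the left are nonnegative. Since $\gamma c^*\le4\Lambda/\delta$, we get $\Delta(T)\le6\Lambda/(\delta\theta)\le\varepsilon$. We also get $c(T)\le c^*+\delta C/2$. If $c^*\ge1$, then $C<2c^*$ and $c(T)\le(1+\delta)c^*$. If $c^*=0$, then $C=1$ and $c(T)\le1/2$, so $c(T)=0$ by integrality.

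As $C$ is not known, we try all powers of two up to the first one that exceeds the total cost of all actions. Among the resulting trees with $\Delta(T)\le\varepsilon$, we return one of least cost. This multiplies the running time $M2^{O(N)}\poly$ by a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $\varepsilon':=\varepsilon/3$, and let $\sets Z$ be the set of all sums of at most $1/\varepsilon'^2$ vectors of the form $\pm\varepsilon'\bm\alpha_j$. Then $|\sets Z|\le(2m+1)^{9/\varepsilon^2}$.

We first recall the regularity argument of \citet{ttv09}. Fix a tree $T^*$ and start from $\bm g=\bm 0$. If $|\ip{\bm\alpha_j}{\bm h^{T^*}-\bm g}|>\varepsilon'$ for some $j$, add $\pm\varepsilon'\bm\alpha_j$ to $\bm g$, with the sign of this inner product. This decreases $\|\bm h^{T^*}-\bm g\|^2$ by more than $2\varepsilon'^2-\varepsilon'^2=\varepsilon'^2$. The initial value is one, so the process stops at some $\bm g\in\sets Z$ for which $T^*$ satisfies
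\begin{equation}\label{eq:target}
|\phi_j(T)-\ip{\bm\alpha_j}{\bm g}|\le\varepsilon'\qquad\forall j .
\end{equation}

For each $\bm g\in\sets Z$, regard~\eqref{eq:target} as $2m$ constraints on $T$. Run the algorithm of Theorem~\ref{thm:constrained} on them with zero costs, $\delta=1$, and tolerance $\varepsilon'$. Its running time bound holds whether or not the constraints are feasible. Repeat the run $\lceil\log_4(4|\sets Z|)\rceil$ times, and keep one output with violation at most $\varepsilon'$ if there is any.

By a union bound, with probability at least $3/4$ we keep a tree for every $\bm g$ for which~\eqref{eq:target} is feasible. If $T^*$ satisfies~\eqref{eq:target} for $\bm g$ and $T$ is the tree kept for $\bm g$, then $|\phi_j(T)-\phi_j(T^*)|\le2\varepsilon'+\varepsilon'=\varepsilon$ for all $j$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:hard}}
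%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

There are at most $(F+2)^{2^{d+1}}$ two-class trees of depth at most $d$, so enumeration gives $\ex(d,\varepsilon)=O(2^d)$. Corollary~\ref{cor:worst} with $\rho=1/2$ and $m\le F^2$ gives $\ex(d,\varepsilon)\le d+O(\varepsilon^{-2})$. This proves the upper bound. Since
\[
\min\{2^d,d+\varepsilon^{-2}\}\le d+\min\{2^d,\varepsilon^{-2}\},
\]
the lower bound follows from the two reductions below.

The notation of this section is independent of that in Section~\ref{sec:decomp}. Features, classes, and truth values lie in $\{-1,1\}$, with $1$ meaning true. Both reductions start from a formula with $q$ clauses of three literals each, with repetitions allowed, and hence with at most $3q$ variables. They fix $d$ and $\varepsilon$ and let $q$ grow.

Each reduction produces $n=O(q)$ datapoints, with a constant that depends on $d$. Any feature value or group membership can be computed from the formula in time polynomial in $q$. We can thus simulate an algorithm without writing down its input, at a polynomial cost per step. If the algorithm has exponent $a$, then for the same reason it suffices to account for time $F^a q^{O(1)}$, plus the time needed to test its output.

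\subsection{The Bound $\ex(d,\varepsilon)=\Omega(\min\{2^d,\varepsilon^{-2}\})$}

This reduction takes signed combinations of linear equations, in the spirit of the hardness proof for discrepancy of \citet{cnn11}. Let $t$ be the largest power of two that is at most $\min\{2^{d-1},\eta^2/(144\varepsilon^2)\}$. This minimum is at least one, so $t$ exists. It satisfies $t=\Omega(\min\{2^d,\varepsilon^{-2}\})$ and $\varepsilon\le\eta/(12\sqrt t)$.

\paragraph{Linear equations.} Introduce one global variable $x_0$ and two new variables $x'_C,x''_C$ for each clause $C$. If $C$ has literals $l_1,l_2,l_3$, define
\[
r_C(\bm x):=l_1+l_2+l_3+x'_C+x''_C-x_0 .
\]
This is a sum of six signed variables, and so an even integer. There are at most $6q$ variables in total.

If the formula is satisfiable, set $x_0=1$. In each clause $l_1+l_2+l_3\in\{-1,1,3\}$, so the new variables can be chosen to make all $r_C$ vanish. Conversely, if $r_C(\bm x)=0$, then the assignment $x_0\bm x$ satisfies $C$. Hence, if $x_0\bm x$ violates at least $\eta q$ clauses, then
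\begin{equation}\label{eq:residual}
\sum_C|r_C(\bm x)|\ge2\eta q .
\end{equation}

\paragraph{Features and datapoints.} Let $b:=\lceil6q/t\rceil$. Give each variable a distinct pair (cell, position) in $\{1,\dots,t\}\times\{1,\dots,b\}$, and associate a feature vector with it as follows. The first $\log_2t\le d-1$ features encode its cell. In addition, each $\bm w\in\{-1,1\}^b$ is a feature, whose value is the entry of $\bm w$ at the position of the variable. Thus $F=2^b+\log_2t$.

For each clause $C$ and each of the six terms of $r_C$, create two datapoints with the feature vector of the variable in that term, one with each label. This gives $n=12q$. Every tree defines an assignment $\bm x$ through its predictions on the feature vectors of the variables. Every assignment arises from a tree of depth at most $d$. Indeed, the tree can read the cell, branch on the feature $\bm w$ that lists the values in that cell, and predict the outcome.

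\paragraph{Groups.} Give each clause $C$ a distinct pair $(B(C),o(C))\in\{1,\dots,b\}\times\{1,\dots,t\}$. For $\bm\sigma\in\{-1,1\}^b$ and $\bm\chi\in\{-1,1\}^t$, define a group as follows. For each clause $C$ and each term of $r_C$, with sign $\nu$, it contains the one of the two datapoints that has label $\nu\sigma_{B(C)}\chi_{o(C)}$. Each group has $6q=n/2$ members. There are $2^{b+t}$ groups, which is at most $F^2$ for large $q$. The accuracy of $\bm x$ on the group $(\bm\sigma,\bm\chi)$ is
\[
\frac12+\frac1{12q}\sum_{B=1}^b\sigma_B\,\bm\chi^\top\bm r^B,
\]
where $\bm r^B\in\R^t$ has entry $r_C(\bm x)$ at position $o(C)$ for each clause with $B(C)=B$, and zeros elsewhere.

\paragraph{The gap.} If the formula is satisfiable, some tree has accuracy exactly $1/2$ on every group. Now consider any tree whose assignment satisfies~\eqref{eq:residual}. For uniformly random $\bm\chi$ and $\bm r\in\R^t$, Khintchine's inequality and the Cauchy--Schwarz inequality give $\E|\bm\chi^\top\bm r|\ge\|\bm r\|_2/\sqrt3\ge\|\bm r\|_1/\sqrt{3t}$. So some $\bm\chi$ satisfies $\sum_B|\bm\chi^\top\bm r^B|\ge2\eta q/\sqrt{3t}$. Choosing the worst signs $\bm\sigma$, we find a group with accuracy at most
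\[
\frac12-\frac{\eta}{6\sqrt{3t}}<\frac12-\varepsilon .
\]
For a satisfiable formula, every $\varepsilon$-optimal tree therefore yields an assignment $x_0\bm x$ that violates fewer than $\eta q$ clauses. This can be tested in time polynomial in $q$, and no such assignment exists in the other case of Hypothesis~\ref{hyp}. An algorithm with exponent $a$ thus distinguishes the two cases in time $2^{6aq/t}q^{O(1)}$. Hence $\ex(d,\varepsilon)\ge\kappa t/6$.

\subsection{The Bound $\ex(d,\varepsilon)=\Omega(d)$}

This reduction uses a single group, which contains all datapoints. It hides the label behind a parity, a common device in lower bounds for learning trees, see e.g., \citet{kst23}.

For a clause with literals $l_1,l_2,l_3$, the expression $8-\prod_{i=1}^3(1-l_i)$ equals $8$ if the clause is satisfied and $0$ otherwise. Write it as a sum of $16$ signed monomials, namely eight copies of the constant $1$ and the eight terms of the negated product. Over all clauses we obtain $16q$ signed monomials $\psi$. Their average at an assignment $\bm x$ is $\mathrm{val}(\bm x)/2$, where $\mathrm{val}(\bm x)$ is the fraction of satisfied clauses.

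Partition the variables into $d$ blocks of size at most $\lceil3q/d\rceil$, and factor each monomial as $\psi(\bm x)=\nu\prod_{B=1}^d\psi_B(\bm x_B)$ with $\nu\in\{-1,1\}$. Introduce a feature $(B,\bm x_B)$ for each block $B$ and each assignment $\bm x_B$ to it, so that $F\le d\,2^{\lceil3q/d\rceil}$. For each monomial $\psi$ and each $\bm\sigma\in\{-1,1\}^d$, create a datapoint with label $\nu\prod_B\sigma_B$ whose feature $(B,\bm x_B)$ equals $\sigma_B\psi_B(\bm x_B)$. This gives $n=2^{d+4}q$.

Suppose that $\bm x$ satisfies the formula. The tree that reads the $d$ features $(B,\bm x_B)$ and predicts their product is correct on a datapoint exactly when $\psi(\bm x)=1$. Its accuracy is $3/4$.

Suppose instead that $\mathrm{val}(\bm x)\le1-\eta$ for all $\bm x$, and take any tree of depth at most $d$. We bound the contribution of each leaf to the average of label times prediction. If the path to the leaf reads no feature of some block $B$, then flipping $\sigma_B$ keeps a datapoint in the leaf and negates its label. Such a leaf contributes zero.

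Otherwise, the path reads exactly one feature of each block, and these features define an assignment $\bm x$. For each monomial $\psi$, exactly one $\bm\sigma$ leads to the leaf. The label of that datapoint is $\psi(\bm x)$ times the product of the outcomes along the path. The leaf therefore contributes $\pm2^{-d}\,\mathrm{val}(\bm x)/2\le2^{-d}(1-\eta)/2$. As there are at most $2^d$ leaves, the accuracy is at most $3/4-\eta/4<3/4-\varepsilon$.

The accuracy of the returned tree can be computed in time polynomial in $q$. An algorithm with exponent $a$ thus distinguishes the two cases in time $2^{3aq/d}q^{O(1)}$. Hence $\ex(d,\varepsilon)\ge\kappa d/3$, which completes the proof of Theorem~\ref{thm:hard}. \qed

\end{document}
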